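# The Optimal Oracle Inequality for Efficient Proper Autoregressive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model fitted under misspecification is judged against the best model in its class, and the guarantee depends on how that model's error is measured. For binary autoregressive linear models of length $H$, Jiang et al. (2026) bound the squared Hellinger error of an efficient proper learner by the comparator's error plus $\sqrt H$ times an excess mass. We determine how far this inequality can be improved. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every data-processing divergence that can serve as its right-hand side at all horizons dominates, up to a universal constant and truncation at one, a single $f$-divergence with $f(s)\sim s\sqrt{\log s}$. This divergence is attained from samples in polynomial time at each fixed horizon and accuracy, and in fully polynomial time when the target's next-token probabilities are observed. We obtain the optimal amplification factor for every $f$-divergence dominating squared Hellinger distance, for Huber contamination and for bounded density ratios. We also show that the term $\sqrt H\log(1/\delta)/\varepsilon$ in the sample bound of Jiang et al. is computationally necessary, although it is statistically avoidable.

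## 1 Introduction

An autoregressive model rarely contains the law $P$ of its training data. Guarantees for the learned model $\widehat Q$ therefore take the form of an oracle inequality,
$$
\mathsf h^2(P,\widehat Q)\le\varepsilon+\inf_{v\in\Theta}\mathsf D(P\|Q_v),
$$
where $\mathsf h$ is the Hellinger distance between trajectory laws and $\mathsf D$ measures the error of the comparator $Q_v$. With unlimited computation, $\mathsf D$ can be a constant multiple of $\mathsf h^2$ (Baraud and Birgé, 2018; Rohatgi et al., 2025). Maximum likelihood is efficient for linear models, but it competes in Kullback–Leibler divergence, which can be larger by a factor of order $H$.

Jiang et al. (2026) found an efficient proper learner with
$$
\mathsf D(P\|Q)=C\Big\{\mathsf h^2(P,Q)+\sqrt H\textstyle\int(p-2q)_+\Big\}
$$
in every dimension. They also proved that $\mathsf D=c\sqrt H\,\mathsf h^2$ is out of reach. This settles the worst case but leaves room for better inequalities.

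For example, suppose the comparator's only defect is to underweight a set of mass $H^{-1/2}$ by a factor $e^{\sqrt H}$. The KL divergence and the displayed expression are then both of constant order, and it is unclear whether an efficient learner can have vanishing error. Similarly, the known lower bound does not apply when the comparator is close in reverse KL divergence, or when the data are its own samples with a few outliers added. We ask the question behind all such cases.

> *What is the smallest divergence for which an efficient proper learner satisfies an oracle inequality?*

### 1.1 Our contributions

**A lower bound against all divergences.** A trajectory that the comparator underweights by a factor $e^\ell$, with $1\le\ell\le H$, costs about $1$ in squared Hellinger distance and about $\ell$ in KL divergence. We show that efficient proper learners must be charged $\sqrt\ell$ for it (Theorem 2). This holds for every distribution of $\ell$, and hence against every divergence that obeys data processing.

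**Matching learners.** The charge $\sqrt\ell$ suffices (Theorem 1). One convex program attains it when the target's next-token probabilities are observed, as in distillation. Samples alone suffice in the regime of the lower bound, where the horizon and accuracy are fixed and the dimension grows. In the example above, the error becomes $\varepsilon+O(H^{-1/4})$.

**A computational price of confidence.** An efficient proper learner with factor $O(\sqrt H)$ and failure probability $\delta$ needs $\Omega(\sqrt H\log(1/\delta)/\varepsilon)$ trajectories (Theorem 3). This matches the confidence term of Jiang et al. For small $\delta$, it exceeds the statistical requirement by a factor of order $\sqrt H$.

### 1.2 Technical overview

The upper bound matches the logits of the target under a loss that grows like the Euclidean norm of the logit error along the whole trajectory. A supermartingale shows that this norm is at most of order $\sqrt\ell$, apart from a remainder controlled by $\mathsf h^2$.

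The lower bound must control every divergence at once, so it must prescribe both tails of the likelihood ratio. Our target is a sequence of fair coins. The model uses its first tokens to choose a cell, and a Label Cover label marks one cell in each group of $m$ cells as a trap. Inside a trap the model emits up to $m^2$ biased tokens. A consistent labeling errs only in its trap. A diffuse soft labeling has bias of order $1/m$ in all $m$ cells, and $m^2$ tokens reveal it.

The comparator enters its traps with reduced probability, and the bias stops once the running likelihood ratio exceeds two. The target is then exactly a Huber contamination of the comparator. The group sizes determine the other tail, and Blackwell's theorem compares the instance with an arbitrary pair of laws.

### 1.3 Related work

The closest work is Jiang et al. (2026), whose model and output classes we use. We also take from them the idea of encoding soft Label Cover labels in the parameter and detecting a logit error $1/m$ with $m^2$ tokens. Their instance has conditionally independent tokens and a single error scale, and its comparator has reverse KL divergence of order $\sqrt H$. Our traps and stopping rule use features that depend on the prefix.

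Rohatgi et al. (2025) introduced the computational question. They study access to expert densities, analyze the log loss under density bounds, and give an improper kernel relaxation. Xu et al. (2026) prove horizon-free approximation factors in joint KL. Wen et al. (2023) study $f$-divergences as distillation objectives.

Our loss is a smooth vector form of the loss of Huber (1964). Its analysis uses the classical Hellinger process (Jacod and Shiryaev, 2003). The sample-based learner combines polynomial approximation with the boosting argument of multicalibration (Hébert-Johnson et al., 2018). Seeking a surrogate that is as close as the target to every comparator is an idea of Bousquet et al. (2019). Georgiev and Hopkins (2022) turned high confidence into robustness, and then into hardness, for private estimators. Blanc et al. (2025) derive other computational–statistical tradeoffs from NP-hardness.

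## 2 Problem formulation and main results

### 2.1 Model, data and error

A trajectory is $o=(x,y_{1:H})$ with $y_h\in\{0,1\}$. A known feature map gives contrasts $z_h=\phi(x,y_{<h}1)-\phi(x,y_{<h}0)$. Under $Q_\theta$, token $h$ equals one with probability $\sigma(\langle\theta,z_h\rangle)$, where $\sigma$ is the logistic function. The parameter lies in a nonempty closed convex set $\Theta\subseteq\mathbb R^d$, and
$$
\|\theta\|_2,\ \|\phi\|_2\le\sqrt d,\qquad |\langle\theta,\phi\rangle|\le1 .
$$
Model logits thus lie in $[-2,2]$, where $\sigma'\ge1/10$. The learner has a feature oracle, a projection oracle for $\Theta$, and independent trajectories from an arbitrary law $P$. Model laws share the context marginal of $P$. *Teacher access* means that each sampled trajectory also reveals the $H$ probabilities $P(y_h=1\mid x,y_{<h})$.

A *proper* learner outputs some $Q_{\widehat\theta}$ with $\widehat\theta\in\Theta$. A *mixture* draws a feasible parameter efficiently, independently of the context, and uses it for the whole sequence. We write $\mathsf h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\mathrm{OPT}=\inf_v\mathsf h^2(P,Q_v)$. The letters $c,C$ denote positive universal constants.

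**Definition 1 (Attainable benchmarks).** A *benchmark* assigns to every pair of laws on a common space a value $\mathsf D(P\|Q)\in[\mathsf h^2(P,Q),\infty]$ that does not increase when one Markov kernel is applied to both laws. It is *attainable at horizon $H$* if the following holds for every fixed $\varepsilon>0$. Some randomized algorithm, running in time polynomial in $d$, outputs a proper model or mixture $\widehat Q$ such that, on every instance of horizon $H$,
$$
\mathsf h^2(P,\widehat Q)\le\varepsilon+\inf_{v\in\Theta}\mathsf D(P\|Q_v)
$$
with probability at least $9/10$.

The optimal benchmark integrates the excess mass over its threshold:
$$
\mathsf S_H(P\|Q)=\mathsf h^2(P,Q)+\int_1^{\sqrt H}\Big[\int\big(p-e^{t^2}q\big)_+\Big]dt .
$$
This is an $f$-divergence. Its increasing limit $\mathsf S_\infty$ has generator $f(s)\sim s\sqrt{\log s}$. With $\ell=\log(p/q)$, put
$$
\mathsf T_H(P\|Q)=\mathbb E_P\big[\sqrt{\min\{\ell,H\}}\;\mathbf 1\{\ell\ge1\}\big].
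$$
Then
$$
P(\ell\ge1)\le7\mathsf h^2,\qquad \mathsf S_H\le\mathsf h^2+\mathsf T_H\le15\,\mathsf S_H. \tag{1}
$$
The first bound holds because $(\sqrt p-\sqrt q)^2\ge p/7$ when $\ell\ge1$. For the second, write $\mathsf S_H-\mathsf h^2=\mathbb E_P\int_1^{\sqrt H}(1-e^{t^2-\ell})_+dt$. The inner integral vanishes for $\ell<1$. Otherwise it lies in $[b-2,b]$ with $b=\sqrt{\min\{\ell,H\}}$, since $t^2-\ell\le t-b$ on $[1,b]$.

### 2.2 Main results

**Theorem 1 (The square-root-logarithm oracle inequality).** *Let $0<\varepsilon,\delta<1/2$. In each of the settings below, a proper learner guarantees, with probability at least $1-\delta$,*
$$
\mathsf h^2(P,Q_{\widehat\theta})\le\varepsilon+C\inf_{v\in\Theta}\mathsf S_H(P\|Q_v).
$$

*(a) With teacher access, it uses $O\big(\sqrt H\,[d\log(2dH/\varepsilon)+\log(2/\delta)]/\varepsilon\big)$ trajectories and time polynomial in $d,H,1/\varepsilon,\log(2/\delta)$.*

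*(b) With samples alone, it uses time polynomial in $d$ and $\log(2/\delta)$ for each fixed $H$ and $\varepsilon$.*

*In particular, $C\mathsf S_H$ is attainable at horizon $H$.*

By definition $\mathsf S_H\le\mathsf h^2+\sqrt H\int(p-2q)_+$, which is the dimension-uniform benchmark of Jiang et al. Our main theorem shows that no further improvement is possible.

**Theorem 2 (Computational lower bound for all benchmarks).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If a benchmark $\mathsf D$ is attainable at horizon $H$, even with teacher access, then every pair of laws satisfies*
$$
\mathsf D(P\|Q)\ge c\min\{1,\mathsf S_H(P\|Q)\}-2^{-H/4}.
$$
*Hence a benchmark attainable at every horizon satisfies $\mathsf D\ge c\min\{1,\mathsf S_\infty\}$.*

The truncation is needed because $\mathsf h^2\le2$. Up to universal constants, $\min\{1,\mathsf S_\infty\}$ is therefore the least benchmark attainable at all horizons.

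**Theorem 3 (Computational price of confidence).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $H\ge C$, $0<\varepsilon\le c$ and $A\ge1$. Suppose a proper learner without teacher access runs in time polynomial in $d$ and uses $n(d)$ trajectories. Suppose it guarantees $\mathsf h^2(P,Q_{\widehat\theta})\le\varepsilon+A\cdot\mathrm{OPT}$ with failure probability at most $\delta(d)\le2^{-20}$. Then, for infinitely many $d$,*
$$
n(d)\ge\frac{c\sqrt H\,\log(1/\delta(d))}{\varepsilon\log(2+A/\sqrt H)} .
$$

For $A$ of order $\sqrt H$, this matches the confidence term in Theorem 1 of Jiang et al. A $\rho$-estimator over a net of $\Theta$ attains a constant factor with $O([d\log(2dH/\varepsilon)+\log(2/\delta)]/\varepsilon)$ trajectories. At $\delta=e^{-d^2}$, efficiency thus costs a factor $\sqrt H$ in the sample size as well as in the error.

### 2.3 Sharp factors for standard measures of misspecification

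Let $A_H(\mathsf D)$ be the infimum of the $A\ge1$ for which $A\mathsf D$ is attainable at horizon $H$.

**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *Let $f$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(s)\ge(\sqrt s-1)^2$, and let $D_f=\int qf(p/q)$. With constants depending only on $f(1/2)$,*
$$
A_H(D_f)\asymp1+\Gamma,\qquad\Gamma=\max_{1\le t\le H}\frac{\sqrt t\,e^t}{f(e^t)} .
$$
2. *For Huber contamination, $\mathsf D=2\inf\{\varrho\ge 0:P\ge(1-\varrho)Q\}$, we have $A_H(\mathsf D)\asymp\sqrt H$.*
3. *Let $e\le W\le e^H$, and let $\mathsf D=\mathsf h^2$ if $P\le WQ$ and $\mathsf D=\infty$ otherwise. Then $A_H(\mathsf D)\asymp\sqrt{\log W}$.*

A generator growing like $s\log^\beta s$, with $\beta\ge0$, therefore has factor $\Theta(H^{\max\{1/2-\beta,\,0\}})$. Reverse KL and reverse $\chi^2$ both have $\beta=0$.

*Proof.* The upper bounds follow from Theorem 1 and (1). In the first case $\mathsf T_H\le\Gamma D_f$, because $f(s)/s$ is nondecreasing on $[1,\infty)$. In the other two, $\mathsf T_H\le7\sqrt H\,\mathsf h^2$ and $\mathsf T_H\le7\sqrt{\log W}\,\mathsf D$.

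The lower bounds are trivial for bounded $H$. For large $H$ and $1\le t\le H$, put $\tau=1/(2\sqrt t)$ and take
$$
P=(\tau,\,1-\tau),\qquad Q=(\tau e^{-t},\,1-\tau e^{-t}).
$$
Here $\mathsf T_H=1/2$, so (1) and Theorem 2 give $A\,\mathsf D(P\|Q)\ge c$ whenever $A\mathsf D$ is attainable. By convexity and $e^{-t}f(e^t)\ge1/7$,
$$
D_f\le\tau e^{-t}f(e^t)+2\tau f(1/2)\le(1+14f(1/2))\,\tau e^{-t}f(e^t).
$$
This proves the first claim. Moreover $(1-\tau)Q\le P\le e^tQ$ and $\mathsf h^2\le2\tau$. The choices $t=H$ and $t=\log W$ prove the other two. ∎

## 3 Efficient proper learning

### 3.1 Logit energy and the likelihood ratio

Let $\lambda^P_h$ be the logit of $P(y_h=1\mid x,y_{<h})$, clipped to $[-2,2]$. Put $\psi(V)=\sqrt{1+V}-1$, so that
$$
\tfrac25\min\{1,V\}\le\psi(V)\le\min\{V,\sqrt V\}.
$$
We use two standard facts. Bernoulli laws with logits $\lambda,\lambda'$ have KL divergence at most $(\lambda-\lambda')^2/8$. Also, since $q'\le2q+2(\sqrt q-\sqrt{q'})^2$,
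$$
\mathbb E_{Q'}g\le2\,\mathbb E_Qg+2\mathsf h^2(Q,Q')\qquad\text{for }0\le g\le1. \tag{2}
$$

**Lemma 3.1.** *Let $Q$ have the context marginal of $P$ and logits $\lambda_h\in[-2,2]$. Then $V=\sum_h(\lambda_h^P-\lambda_h)^2$ satisfies*
$$
\mathbb E_P\min\{1,V\}\le207\,\mathsf h^2(P,Q),\qquad\mathbb E_P\,\psi(V)\le C\,\mathsf S_H(P\|Q).
$$

*Proof.* Let $p_h,q_h$ be the two conditional probabilities of the token one. Clipping moves $p_h$ toward $q_h$, so $|p_h-q_h|\ge|\lambda^P_h-\lambda_h|/10$. Total variation is at most $\mathsf h$, so the affinity of the two next-token laws is at most
$$
1-(p_h-q_h)^2/2\le\exp\big(-(\lambda^P_h-\lambda_h)^2/200\big).
$$
This affinity is the conditional mean, under $P$, of the $h$-th factor of $e^{-\ell/2}$. Iterating gives $\mathbb E_Pe^{-\ell/2+V/200}\le1$. Since $\mathbb E_Pe^{-\ell/2}=1-\mathsf h^2/2$, the variable
$$
X=e^{-\ell/2}\big(e^{V/200}-1\big)\ge0
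$$
has $\mathbb E_PX\le\mathsf h^2/2$.

If $\ell<1$, then $X\ge V/400$. If $\ell\le V/200$, then $X\ge2\sinh(V/400)\ge V/200$. In the remaining case, $\ell\ge1$ and $V\le\min\{200\ell,16H\}$. Therefore
$$
\min\{1,V\}\le400X+\mathbf 1\{\ell\ge1\},\qquad
\psi(V)\le400X+15\sqrt{\min\{\ell,H\}}\,\mathbf 1\{\ell\ge1\}.
$$
Take expectations and apply (1). ∎

**Lemma 3.2.** *For $v,w\in\Theta$ and $V_{v,w}=\sum_h\langle w-v,z_h\rangle^2$,*
$$
\mathsf h^2(Q_v,Q_w)\le10\,\mathbb E_{Q_v}\min\{1,V_{v,w}\}.
$$

*Proof.* Call the expectation $E$. Let $Q'$ use $w$ at each position where the running sum of $V_{v,w}$, including the current term, is at most one. Let it use $v$ afterwards. This rule depends only on the prefix, and the chain rule gives $\mathsf h^2(Q_v,Q')\le\mathrm{KL}(Q_v\|Q')\le E/8$.

The densities of $Q'$ and $Q_w$ agree on $\{V_{v,w}\le1\}$. By (2),
$$
\mathsf h^2(Q',Q_w)\le2Q'(V_{v,w}>1)\le4E+E/2 .
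$$
The triangle inequality finishes the proof. ∎

### 3.2 A convex objective and the proof of Theorem 1(a)

Put $V_\theta=\sum_h(\lambda_h^P-\langle\theta,z_h\rangle)^2$ and $F(\theta)=\mathbb E_P\psi(V_\theta)$. Let $F_n$ be the empirical version of $F$, which teacher access makes computable. Up to an additive constant, $\psi(V_\theta)$ is the Euclidean norm of an affine function of $\theta$. It is convex and $2\sqrt{dH}$-Lipschitz, with values in $[0,4\sqrt H]$. For $\eta=c\varepsilon$, projected gradient descent finds in polynomial time a point $w\in\Theta$ with $F_n(w)\le\min_\Theta F_n+\eta$. The learner returns $w$.

The set $\Theta$ has an $\eta/(2\sqrt{dH})$-net of size at most $(1+4d\sqrt H/\eta)^d$. At each net point, multiplicative Chernoff bounds give $F\le2F_n+\eta$ and $F_n\le2F+\eta$, except with probability $2e^{-cn\eta/\sqrt H}$. At the stated sample size, with probability $1-\delta$, both inequalities thus hold throughout $\Theta$ with $4\eta$ in place of $\eta$. Hence $F(w)\le4F(v)+14\eta$ for every $v\in\Theta$.

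Since $V_{v,w}\le2V_v+2V_w$, Lemma 3.2 and (2) give
$$
\mathsf h^2(Q_v,Q_w)\le100\,(F(v)+F(w))+20\,\mathsf h^2(P,Q_v).
$$
Lemma 3.1 bounds $F(v)$ by $C\mathsf S_H(P\|Q_v)$. The triangle inequality through $Q_v$ proves part (a). ∎

### 3.3 A surrogate teacher and the proof of Theorem 1(b)

Samples do not determine the conditional probabilities of an arbitrary target. It suffices to find a substitute that every comparator approximates about as well.

**Lemma 3.3.** *Fix $H$ and $\eta\in(0,1)$. From samples of $P$, in time polynomial in $d$ and $\log(2/\delta)$, one can construct an efficiently computable conditional density $\tilde p(y\mid x)$ such that, with probability $1-\delta/2$,*
$$
\mathsf S_H(\widetilde P\|Q_v)\le2\,\mathsf S_H(P\|Q_v)+3\eta\qquad\text{for all }v\in\Theta .
$$

The proof is in Appendix A. Fresh contexts from $P$ and the density $\tilde p$ simulate teacher access to $\widetilde P$. Part (a), run with accuracy $\eta$ and failure probability $\delta/2$, returns $w$ with $\mathsf h^2(\widetilde P,Q_w)\le\eta+C\mathsf S_H(\widetilde P\|Q_v)$ for every $v$. Then
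$$
\mathsf h^2(P,Q_w)\le3\big[\mathsf h^2(P,Q_v)+\mathsf h^2(Q_v,\widetilde P)+\mathsf h^2(\widetilde P,Q_w)\big]\le C\eta+C\mathsf S_H(P\|Q_v).
$$
Taking $\eta=c\varepsilon$ proves part (b). ∎

## 4 Computational lower bounds

### 4.1 The instance

A Label Cover instance is a bipartite graph with a map $\pi_e:\Sigma_1\to\Sigma_2$ on each edge $e=(a,b)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $a$ to the label of $b$. The value is the largest fraction of edges that one labeling satisfies. For every $s_0>0$ there are fixed alphabets for which it is NP-hard to distinguish value one from value at most $s_0$ (Arora et al., 1998; Raz, 1998).

A *layout* consists of an integer $k\ge1$ and $G\ge1$ disjoint nonempty groups $C_1,\dots,C_G$ of the $N=2^k$ cells in $\{0,1\}^k$. The sizes $m_g=|C_g|$ must satisfy $k+m_g^2\le H$. The *coverage* of the layout is
$$
\gamma=\frac1N\sum_gm_g .
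$$
The horizon and the layout stay fixed while the graph grows.

**Parameters.** A parameter assigns to each vertex a probability vector over its labels. On every edge $e=(a,b)$ we require that $\pi_e$ push $\theta_a$ forward to $\theta_b$. Thus $\Theta$ is an explicit rational polytope. Testing emptiness is a linear program and projection is a convex quadratic program, and both take polynomial time.

**Target.** A context is $x=(b,U)$, where $b$ is the right endpoint of a uniform edge. The table $U$ has independent entries $U_{g,i}$, uniform in $C_g$, for $g\le G$ and $i\in\Sigma_2$. Under $P$, all $H$ tokens are independent fair bits.

**Active positions.** Write $u=y_{1:k}$ for the cell, and define
$$
L_0=1,\qquad L_j=\prod_{t=1}^j\big(\tfrac12+y_{k+t}\big).
$$
Position $k+j$ is *active* if $u$ lies in some group $C_g$, if $1\le j\le m_g^2$, and if $\max_{t<j}L_t\le2$. Activity depends only on earlier tokens.

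**One generator per label.** The *traps* of a label $i\in\Sigma_2$ are the cells $U_{1,i},\dots,U_{G,i}$. Generator $i$ works in two stages.

1. It draws $u$ with probability proportional to $1/4$ on its traps and to $1$ on all other cells.
2. If $u$ is one of its traps, it emits a one with probability $3/4$ at each active position. All other tokens after the cell are fair.

Let $\lambda_h^{(i)}(x,y_{<h})$ be its logits. In the first stage, the two children of any prefix have total weights within a factor four. In the second, the logit is $0$ or $\log3$. Hence $|\lambda^{(i)}_h|\le\log4<2$.

**Features.** The contrast $z_h$ has entry $\lambda^{(i)}_h$ in coordinate $(b,i)$ and zeros elsewhere, and the action features are $\pm z_h/2$. They are efficiently computable and satisfy the bounds of Section 2.1. The model logit is
$$
\langle\theta,z_h\rangle=\sum_i\theta_{b,i}\,\lambda^{(i)}_h .
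$$

### 4.2 Completeness and the likelihood ratio

**Lemma 4.1.** *Suppose the graph has value one, and put $\varrho=3G/(4N)$. There are $v\in\Theta$ and disjoint events $B_1,\dots,B_G$, each of $P$-probability $1/N$, such that*
$$
\frac{q_v}{p}=\frac1{1-\varrho}\ \text{ off }\bigcup_gB_g,\qquad
2^{-m_g^2-2}\le\frac{q_v}p\le\frac1{1-\varrho}\ \text{ on }B_g .
$$

*Proof.* The one-hot encoding $v$ of a satisfying labeling is feasible. At the context $(b,U)$ it runs generator $i$, where $i$ is the label of $b$. Let $B_g=\{u=U_{g,i}\}$. The cell weights sum to $N(1-\varrho)$, which gives the ratio off the traps.

On $B_g$ the ratio is $L_J/(4(1-\varrho))$, where $J\in[1,m_g^2]$ is the number of active positions. Each factor of $L_J$ is $1/2$ or $3/2$, and $L_{J-1}\le2$. Hence $2^{-m_g^2}\le L_J\le3$. ∎

In particular $P\ge(1-\varrho)Q_v$, so the target is a Huber contamination of the comparator.

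### 4.3 Soundness by averaging labels

On graphs of low value, the whole class collapses toward one law. Let $\lambda^\circ_h(y_{<h})=\mathbb E_U\lambda_h^{(i)}$, which depends on neither $i$ nor $b$. Let $Q^\circ$ have these logits and the context marginal of $P$.

**Lemma 4.2.** *We have $\mathsf h^2(P,Q^\circ)\ge\gamma/414$. If the graph has value at most $s_0$, then every proper model or mixture $\widehat Q$ satisfies $\mathsf h^2(Q^\circ,\widehat Q)\le Hs_0/2$.*

*Proof.* At an active position with $u\in C_g$, the logit of $Q^\circ$ is $(\log3)/m_g$. Under $P$, given $u$, the process $L_j$ is a nonnegative martingale of mean one. By Ville's inequality, all $m_g^2$ positions are active with probability at least $1/2$. In that case $\sum_h(\lambda_h^\circ)^2\ge(\log3)^2>1$. The logits of $P$ vanish, so Lemma 3.1 gives $\gamma/2\le207\,\mathsf h^2(P,Q^\circ)$.

Now fix $\theta\in\Theta$ and label each vertex independently according to its probability vector. By the constraint defining $\Theta$, the edge $(a,b)$ is satisfied with probability $\|\theta_b\|_2^2$. Hence $\mathbb E_b\|\theta_b\|_2^2\le s_0$.

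Under $Q^\circ$ the tokens are independent of the context. For a fixed prefix, the variables $\lambda^{(i)}_h$ are independent over $i$, with mean $\lambda_h^\circ$ and variance at most four. The chain rule gives
$$
\mathsf h^2(Q^\circ,Q_\theta)\le\mathrm{KL}(Q^\circ\|Q_\theta)
\le\frac18\sum_h\mathbb E_{Q^\circ}\Big(\sum_i\theta_{b,i}\big(\lambda_h^{(i)}-\lambda^\circ_h\big)\Big)^2\le\frac{Hs_0}2 .
$$
Convexity of $\mathsf h^2$ extends the bound to mixtures. ∎

**Proposition 4.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $H$ and a layout. For suitable fixed alphabets, no randomized polynomial-time algorithm that outputs a proper model or mixture achieves $\mathsf h^2(P,\widehat Q)\le\gamma/500$ with probability $9/10$ on all sufficiently large graphs of value one.*

*Proof.* Choose $s_0>0$ with $\sqrt{Hs_0/2}\le\sqrt{\gamma/414}-\sqrt{\gamma/450}$. Given a graph, reject if $\Theta$ is empty, and otherwise run the algorithm. Let $\Delta$ be the squared Hellinger distance between the token marginal of its output and the uniform law on $\{0,1\}^H$.

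On a graph of value one, data processing gives $\Delta\le\gamma/500$ with probability $9/10$. Now consider a graph of value at most $s_0$. Tokens are independent of the context under both $P$ and $Q^\circ$, so passing to token marginals preserves their distance. Lemma 4.2 and the triangle inequality then give $\Delta\ge\gamma/450$ for every output.

The gap and the set $\{0,1\}^H$ are fixed. A constant number of rollouts therefore distinguishes the two cases with probability $99/100$. This decides an NP-hard problem with bounded error. ∎

Samples, features, projections and teacher probabilities can all be simulated from the graph, so the proposition applies to the learners of Definition 1.

### 4.4 Comparison of experiments and the proof of Theorem 2

We use Blackwell's theorem for pairs of laws (Blackwell, 1953; Torgersen, 1991). Let $P,Q$ be laws on a finite set and let $P^*,Q^*$ be any two laws on a common space. If
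$$
\textstyle\int(p-Wq)_+\le\int(p^*-Wq^*)_+\qquad\text{for all }W\ge0, \tag{3}
$$
then a single Markov kernel maps $P^*$ to $P$ and $Q^*$ to $Q$.

Let $\mathsf D$ be attainable at horizon $H$, and fix any pair $P^*,Q^*$. Write $D^*=\mathsf D(P^*\|Q^*)$ and $\ell^*=\log(p^*/q^*)$. We build a layout from the distribution of $\ell^*$. Put
$$
\mu=\Big\lfloor\tfrac12\sqrt{\min\{\ell^*_+,H\}}\Big\rfloor,\qquad s=\mathbb E_{P^*}\mu,\qquad k=\lceil H/2\rceil,\qquad N=2^k .
$$
For each integer $1\le m\le\sqrt H/2$, use
$$
G_m=\Big\lfloor\frac{N\,P^*(\mu=m)}{\max\{1,s\}}\Big\rfloor
$$
groups of size $m$. They fit because $\sum_mmG_m\le N$ and $k+m^2\le H$. Rounding down loses at most $\sum_mm\le H/4$ cells, so
$$
\gamma\ge\min\{1,s\}-\frac{H}{4N}\ge\min\{1,s\}-2^{-H/4}. \tag{4}
$$

We claim that $D^*\ge\gamma/500$. This is trivial if there are no groups. Otherwise take a graph of value one and the comparator $v$ of Lemma 4.1, and check (3) for $(P,Q_v)$.

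For $W\le1-\varrho$, we have $p\ge Wq_v$ everywhere. The left side of (3) then equals $1-W$, and the right side is at least $1-W$. For $W>1-\varrho$, only the traps contribute to the left side. On $\{\mu=m\}$ with $m\ge1$ we have $e^{-\ell^*}\le e^{-4m^2}\le2^{-m^2-2}$, so
$$
\int(p-Wq_v)_+\le\sum_m\frac{G_m}N\big(1-W2^{-m^2-2}\big)_+
\le\mathbb E_{P^*}\big(1-We^{-\ell^*}\big)_+=\int(p^*-Wq^*)_+ .
$$
Blackwell's theorem and data processing now give $\mathsf D(P\|Q_v)\le D^*$ on every graph of value one. If $D^*<\gamma/500$, the learner for $\mathsf D$ at the fixed accuracy $\varepsilon=\gamma/500-D^*$ contradicts Proposition 4.3. This proves the claim.

Finally, $\sqrt{\min\{\ell^*_+,H\}}\le2\mu+2$, so (1) gives $\mathsf S_H(P^*\|Q^*)\le2s+15\mathsf h^2(P^*,Q^*)$. Combining this with (4), the claim and $\mathsf h^2\le\mathsf D$ yields
$$
\min\{1,\mathsf S_H(P^*\|Q^*)\}\le2\min\{1,s\}+15D^*\le1015\,D^*+2\cdot2^{-H/4}.
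$$
This is the first assertion, with $c=1/1015$. Letting $H\to\infty$ gives the second. ∎

### 4.5 Change of measure and the proof of Theorem 3

A learner with very small failure probability must also succeed on samples that contain unusually many outliers. We use this to transfer its guarantee from a nearly realizable target to the hard one.

Take a single group containing all $N=m$ cells, where $m$ is a power of two in $[\sqrt H/4,\sqrt H/2]$. Then $\gamma=1$, and $m\ge4000$ for large $H$. Put $\pi=4000\varepsilon\le1$. Use the contexts of Section 4.1 with probability $\pi$, and otherwise use a dummy context with zero features and fair target bits. This multiplies every $\mathsf h^2(P,Q_\theta)$ by $\pi$. By Proposition 4.3, no efficient proper learner reaches error $\pi/500=8\varepsilon$ with probability $9/10$ on all large graphs of value one.

On such a graph, the trap event has probability $\tau=\pi/m\le\varepsilon$, and $p\le q_v$ outside it. Hence $\mathsf h^2(P,Q_v)\le2\tau$. Define
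$$
P'=(1-\omega)Q_v+\omega P,\qquad\omega=(1+2A\tau/\varepsilon)^{-1}.
$$
Convexity gives $A\,\mathsf h^2(P',Q_v)\le2A\omega\tau\le\varepsilon$ and $\mathsf h^2(P,P')\le2\varepsilon$. On samples from $P'$, with probability $1-\delta$, the learner therefore has $\mathsf h^2(P',Q_{\widehat\theta})\le2\varepsilon$, and so $\mathsf h^2(P,Q_{\widehat\theta})\le8\varepsilon$.

We have $p\le p'$ outside the trap and $p\le p'/\omega$ everywhere. Thus
$$
\mathrm{KL}(P\|P')\le\tau\log(1/\omega)\le\frac{C\varepsilon}{\sqrt H}\log(2+A/\sqrt H).
$$
Let $\xi$ be the probability that $\mathsf h^2(P,Q_{\widehat\theta})>8\varepsilon$ when the samples come from $P$. Data processing for this event gives
$$
\xi\log(1/\delta)\le n\,\mathrm{KL}(P\|P')+\log2 .
$$
Suppose the bound of the theorem, with a small enough $c$, fails for all large $d$. Since $\delta\le2^{-20}$, we get $\xi\le1/10$ on all large graphs of value one, a contradiction. The reduction samples only from $P$, and $P'$ appears only in the analysis. ∎

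## 5 Discussion and open problems

*Samples alone at growing horizon.* The exponent in the running time of Theorem 1(b) depends on $H$ and $\varepsilon$. This suffices to match Theorem 2, but the learner of Jiang et al. is polynomial in all parameters. We do not know whether $\mathsf S_H$ can be attained in fully polynomial time without teacher access.

*Structured features.* Our lower bounds hold uniformly over the dimension and use features chosen by the reduction. Which conditions on the features permit a benchmark smaller than $\mathsf S_H$?

## A Proof of Lemma 3.3

**Reduction to tests.** The function
$$
f(s)=\frac{(s-1)^2}{s+1}+\int_1^{\sqrt H}\big(s-e^{t^2}\big)_+\,dt
$$
is convex and continuously differentiable on $[0,\infty)$. Its first term lies between $(\sqrt s-1)^2$ and $2(\sqrt s-1)^2$, so $\mathsf S_H\le D_f\le2\mathsf S_H$. For any conditional density $\tilde p$, the tangent inequality for $f$ gives
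$$
D_f(\widetilde P\|Q_v)\le D_f(P\|Q_v)+(\mathbb E_{\widetilde P}-\mathbb E_P)\,f'(\tilde p/q_v). \tag{5}
$$
It suffices to make the last term at most $3\eta$ for all $v\in\Theta$.

**Polynomially many tests.** Put $\zeta_h=(2y_h-1)z_h/(2\sqrt d)\in[-1,1]^d$ and $r_h=\langle2\sqrt d\,v,\zeta_h\rangle\in[-2,2]$. Then $q_v=\prod_h\sigma(r_h)$. Thus $f'(\tilde p/q_v)$ is a fixed continuous function of $(\tilde p,r_1,\dots,r_H)\in[0,1]\times[-2,2]^H$. By the Weierstrass theorem, it is uniformly within $\eta$ of a polynomial whose degree $K$ and coefficients depend only on $H$ and $\eta$.

Expand this polynomial into monomials $\chi$ in $\tilde p(o)$ and the coordinates of $\zeta_1,\dots,\zeta_H$. There are at most $(2+dH)^K$ monomials of degree at most $K$. They take values in $[-1,1]$ and do not depend on $v$. Since $\|2\sqrt d\,v\|_1\le2d$, the absolute values of the coefficients sum to at most $\Lambda=C_{H,\eta}(2d)^K$, where we take $C_{H,\eta}\ge1$. With $\beta=\eta/\Lambda$, the last term of (5) is at most $3\eta$ as soon as
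$$
|(\mathbb E_P-\mathbb E_{\widetilde P})\chi|\le\beta\qquad\text{for every such monomial }\chi. \tag{6}
$$

**Passing the tests.** Start from the uniform density. In each round, use fresh samples to estimate all differences in (6), for the current $\tilde p$, to within $\beta/4$. If all estimates have magnitude at most $3\beta/4$, stop, and then (6) holds.

Otherwise some monomial, after a change of sign if needed, has $(\mathbb E_P-\mathbb E_{\widetilde P})\chi\ge\beta/2$. Multiply $\tilde p$ by $e^{\beta\chi/2}$ and renormalize at each context. By Hoeffding's lemma, $\mathrm{KL}(P\|\widetilde P)$ decreases by at least
$$
\frac\beta2\cdot\frac\beta2-\frac12\Big(\frac\beta2\Big)^2=\frac{\beta^2}8 .
$$
To keep the precision finite, round each updated probability vector deterministically to a rational probability vector, with relative error at most $\beta^2/32$. The decrease remains at least $\beta^2/16$.

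The initial divergence is at most $H\log2$, so there are at most $16H/\beta^2$ updates. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability $1-\delta/2$. To evaluate $\tilde p$ at a context, replay the recorded updates on its table of $2^H$ probabilities. For fixed $H$ and $\eta$, every step takes time polynomial in $d$ and $\log(2/\delta)$. ∎
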